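\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amsthm,amssymb,tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Understanding the Convergence Rate of ADMM\\ via a Comparison of Two Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{alternating direction method of multipliers} (\texttt{ADMM}) is a standard solver for
structured convex problems in statistics and imaging. Its basic guarantee is that the squared length
of the $N$-th step is $O(1/N)$. Existing proofs either estimate a Lyapunov function and the step
length separately, or first convert the algorithm into an operator iteration. In this paper, we give
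a shorter proof that does neither. Expanding one inner product yields an inequality between any two
trajectories, and the rate follows by using it twice. We obtain the last-iterate bound stated by Li
and Shi for every $N\ge2$ from an arbitrary initial point, with a slightly better constant. For
$N=0,1$, we obtain it under an initial condition that their proof uses implicitly, and we show that
it is false otherwise. The same calculation gives the rates of the iterative averages, including the
strongly convex case, and covers the linearized algorithm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many estimation problems balance fidelity to the data against a structural penalty. A familiar
example is the generalized \texttt{Lasso}, which adds a multiple of $\|Fx\|_1$ to a least-squares
loss. Giving $Fx$ a variable of its own puts this problem in the form
\begin{equation}
\label{eq:problem}
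\min_{x,y}\ f(x)+g(y)\qquad\text{s.t.}\quad Fx+Gy=h,
\end{equation}
where $f$ and $g$ are convex functions, $F$ and $G$ are matrices, and $h$ is a vector. The
\texttt{ADMM} algorithm, due to \citet{GM75} and \citet{GM76} and surveyed by \citet{Boyd11}, handles
the two functions in turn. With a parameter $s>0$, it reads
\begin{subequations}
\label{eq:admm}
\begin{align}
x_{k+1}&\in\argmin_x\Big\{f(x)+\frac1{2s}\|Fx+Gy_k-h+s\lambda_k\|^2\Big\},\label{eq:x}\\
y_{k+1}&\in\argmin_y\Big\{g(y)+\frac1{2s}\|Fx_{k+1}+Gy-h+s\lambda_k\|^2\Big\},\label{eq:y}\\
\lambda_{k+1}&=\lambda_k+\frac1s(Fx_{k+1}+Gy_{k+1}-h).\label{eq:lambda}
\end{align}
\end{subequations}
Given a saddle point $(x^\star,y^\star;\lambda^\star)$, we write the Lyapunov function and the squared
step length as
\[
\mathcal E_k=\|G(y_k-y^\star)\|^2+s^2\|\lambda_k-\lambda^\star\|^2,\qquad
\mathcal R_k=\|G(y_{k+1}-y_k)\|^2+s^2\|\lambda_{k+1}-\lambda_k\|^2.
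\]
The analysis of \citet{LS24} culminates in their Theorem~5.1, the last-iterate rate\footnote{That
theorem describes \eqref{eq:rate} as convergence to the saddle point. The inequality is what is
proved there, and it is what we mean here. Neither saddle points nor iterates need be unique.}
\begin{equation}
\label{eq:rate}
\mathcal R_N\le\frac{\mathcal E_0}{N+1}.
\end{equation}

This estimate goes back to \citet{HY15}, who work with a variational inequality and an auxiliary
sequence. \citet{LS24} derive it by following a system of high-resolution differential equations.
Both proofs need one calculation for the decrease of $\mathcal E_k$ and another for the monotonicity
of $\mathcal R_k$. The shortest arguments known to us reformulate the algorithm instead. One
identifies \texttt{ADMM} with Douglas--Rachford splitting on the dual problem \citep{Gabay83}, proves
that the splitting operator is firmly nonexpansive \citep{LM79,EB92}, and applies the residual
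estimate of \citet{BL78}; see \citet{DY16}. Alternatively, one reorders the updates to obtain a
proximal point method in a singular metric \citep{BS17,LY23}. Either way, the result must then be
translated back into $\mathcal R_N$ and $\mathcal E_0$. This leads to two questions.
\begin{tcolorbox}
\begin{itemize}
\item Can \eqref{eq:rate} be proved by one calculation, without reformulating the algorithm?
\item For which initial points does it hold?
\end{itemize}
\end{tcolorbox}

\subsection{Two trajectories: one inequality for both estimates}
\label{subsec:idea}

Run \texttt{ADMM} twice. Let $u_k$ and $v_k$ be the differences between the two values of $-Gy_k$ and
of $s\lambda_k$, and put $z_k=u_k+v_k$. Each minimization determines the sign of one inner product,
and after expansion these two signs read
\begin{equation}
\label{eq:preview}
\|z_{k+1}\|^2+\|z_k-z_{k+1}\|^2\ \le\ \|u_k\|^2+\|v_k\|^2\ \le\ \|z_k\|^2\qquad(k\ge1).
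\end{equation}
If the second run rests at the saddle point, the middle term is $\mathcal E_k$. If the second run is
the first one advanced by a step, the middle term is $\mathcal R_k$. The decrease of the Lyapunov
function and the monotonicity of the step length are therefore the same inequality.

\subsection{The middle term: what the operator argument discards}
\label{subsec:middle}

The ingredients of \eqref{eq:preview} are classical. The vector $z_k$ is a difference of
Douglas--Rachford variables, and the inequality between the outer terms is the firm nonexpansiveness
that \citet{LM79} derive from the same two monotonicity relations. Comparing an orbit with a fixed
point and with its own shift is the standard argument behind the estimate of \citet{BL78}. Our
simplification consists of deriving \eqref{eq:preview} directly from \eqref{eq:admm} and keeping its
middle term.

The direct derivation removes the reformulation: no dual problem, resolvent, saddle operator or
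metric matrix appears. The middle term removes the translation back, which is more than a change of
notation. Firm nonexpansiveness alone gives the numerator
$\|z_0\|^2=\mathcal E_0+2\langle u_0,v_0\rangle$, which can equal $2\mathcal E_0$. Moreover, it
applies at $k=0$ only for special initial points. The left inequality of \eqref{eq:preview} holds at
$k=0$ for all initial points, and it gives exactly $\mathcal E_0$.

\subsection{Overview of contributions}
\label{subsec:overview}

\begin{itemize}
\item[(1)] We prove \eqref{eq:rate} from first principles. The whole argument consists of
Lemma~\ref{lem:main} and Section~\ref{subsec:last}. It allows extended-valued functions and
arbitrary matrices.

\item[(2)] \citet{LS24} state \eqref{eq:rate} for every initial point, but their proof uses
$-G^\top\lambda_0\in\partial g(y_0)$. Under this condition we prove it for all $N\ge0$. Without the
condition we prove $\mathcal R_N\le\mathcal E_0/(N+2)$ for all $N\ge2$, and we give a counterexample
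to \eqref{eq:rate} for $N=0$ and $N=1$.

\item[(3)] The same calculation gives the $O(1/N)$ rates of the iterative averages, including strong
convergence for strongly convex $f$, and it applies unchanged to the general form of \texttt{ADMM}.
We indicate where the corresponding statements in \citep{LS24} need correction.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

This section fixes the terminology and recalls two textbook facts. Throughout, $f$, $g$ and $\varphi$
are convex functions on Euclidean spaces, with values in $(-\infty,+\infty]$ and not identically
$+\infty$.

\begin{defn}
We write $\xi\in\partial\varphi(x)$ if $\varphi(x')\ge\varphi(x)+\langle\xi,x'-x\rangle$ for all $x'$.
We call $\varphi$ $\mu$-strongly convex if each such inequality remains true with
$\frac\mu2\|x'-x\|^2$ added on the right. Every convex function has this property with $\mu=0$.
\end{defn}

Adding the inequalities at two points gives the first fact.

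\begin{theorem}
\label{thm:mono}
If $\varphi$ is $\mu$-strongly convex with $\mu\ge0$, $\xi\in\partial\varphi(x)$ and
$\xi'\in\partial\varphi(x')$, then $\langle\xi-\xi',x-x'\rangle\ge\mu\|x-x'\|^2$.
\end{theorem}

The second fact is the optimality condition for the subproblems.

\begin{theorem}
\label{thm:opt}
Let $q(x)=\frac1{2s}\|Mx+c\|^2$. Then $x$ minimizes $\varphi+q$ if and only if
$-\frac1sM^\top(Mx+c)\in\partial\varphi(x)$.
\end{theorem}

Indeed, at a minimizer, convexity gives
$0\le t\big(\varphi(x')-\varphi(x)\big)+q(x+t(x'-x))-q(x)$ for $0<t\le1$. Divide by $t$ and let
$t\to0$. For the converse, add the subgradient inequalities of $\varphi$ and $q$.

As in \citep{LS24}, we assume that the subproblems have minimizers and that \eqref{eq:problem} has a
saddle point, that is, a triple with
\[
-F^\top\lambda^\star\in\partial f(x^\star),\qquad
-G^\top\lambda^\star\in\partial g(y^\star),\qquad Fx^\star+Gy^\star=h.
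\]

\begin{defn}
A \textit{trajectory} is any sequence $\{(x_k,y_k;\lambda_k)\}_{k\ge0}$ satisfying \eqref{eq:admm}. A
point $(x,y;\lambda)$ is \textit{compatible} if $-G^\top\lambda\in\partial g(y)$.
\end{defn}

By Theorem~\ref{thm:opt}, \eqref{eq:y} and \eqref{eq:lambda}, every iterate with $k\ge1$ is
compatible. The saddle point is also compatible, and by Theorem~\ref{thm:opt} it forms a constant
trajectory.

\section{Perspective from two trajectories}
\label{sec:two}

For two trajectories $\{(x_k,y_k;\lambda_k)\}$ and $\{(x'_k,y'_k;\lambda'_k)\}$, set
\begin{equation}
\label{eq:uvz}
u_k=-G(y_k-y'_k),\qquad v_k=s(\lambda_k-\lambda'_k),\qquad z_k=u_k+v_k.
\end{equation}

\begin{lemma}
\label{lem:main}
Any two trajectories satisfy
\begin{equation}
\label{eq:main}
\|z_{k+1}\|^2+\|z_k-z_{k+1}\|^2\ \le\ \|u_k\|^2+\|v_k\|^2\ \le\ \|z_k\|^2.
\end{equation}
The left inequality holds for all $k\ge0$. The right one holds for all $k\ge1$, and also for $k=0$ if
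both initial points are compatible.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By \eqref{eq:lambda}, we have $F(x_{k+1}-x'_{k+1})=z_{k+1}-v_k$. Hence the two values of
$Fx_{k+1}+Gy_k-h+s\lambda_k$ differ by $z_{k+1}-u_k$. Theorems~\ref{thm:opt} and~\ref{thm:mono},
applied to \eqref{eq:x}, give
\begin{equation}
\label{eq:sign}
\langle z_{k+1}-u_k,\ z_{k+1}-v_k\rangle\le0.
\end{equation}
This is the left inequality, because
\begin{equation}
\label{eq:identity}
2\langle z_{k+1}-u_k,\ z_{k+1}-v_k\rangle
=\|z_{k+1}\|^2+\|u_k+v_k-z_{k+1}\|^2-\|u_k\|^2-\|v_k\|^2.
\end{equation}
When both $k$-th iterates are compatible, Theorem~\ref{thm:mono} for $g$ gives
$\langle u_k,v_k\rangle\ge0$, which is the right inequality.
\end{proof}

\section{Convergence rates of ADMM}
\label{sec:rates}

We now fix one trajectory and obtain its rates by choosing the other.

\subsection{Convergence of the last iterate}
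\label{subsec:last}

First take the constant trajectory at the saddle point, so that
$z_k=s(\lambda_k-\lambda^\star)-G(y_k-y^\star)$, and put $d_k=z_k-z_{k+1}$. Next take the shifted
trajectory $(x'_k,y'_k;\lambda'_k)=(x_{k+1},y_{k+1};\lambda_{k+1})$, for which $d_k$ plays the role
of $z_k$. In these two cases, Lemma~\ref{lem:main} reads
\begin{align}
\|z_{k+1}\|^2+\|d_k\|^2&\le\mathcal E_k\le\|z_k\|^2,\label{eq:A}\\
\|d_{k+1}\|^2+\|d_k-d_{k+1}\|^2&\le\mathcal R_k\le\|d_k\|^2,\label{eq:B}
\end{align}
where the right inequalities at $k=0$ require a compatible initial point. The main theorem follows
from these two lines.

\begin{theorem}
\label{thm:main}
Every trajectory of \texttt{ADMM} has the following properties.
\begin{itemize}
\item[(1)] If the initial point is compatible, then $\mathcal R_N\le\mathcal E_0/(N+1)$ for all
$N\ge0$.
\item[(2)] For any initial point, $\mathcal R_N\le\mathcal E_0/(N+2)$ for all $N\ge2$.
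\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) For $0\le k\le N$, \eqref{eq:B} and \eqref{eq:A} give
$\mathcal R_N\le\|d_k\|^2\le\mathcal E_k-\mathcal E_{k+1}$. Sum over $k$.

(2) The outer inequalities of \eqref{eq:A} at $k=N$ and of \eqref{eq:B} at $k=N-1\ge1$ expand to
\[
\|d_N\|^2\le\langle d_N,z_N\rangle,\qquad\|d_N\|^2\le\langle d_N,d_{N-1}\rangle.
\]
Their sum is $2\|d_N\|^2\le\langle d_N,z_{N-1}\rangle$, so $\|z_{N-1}\|\ge2\|d_N\|$. Using
\eqref{eq:A} and \eqref{eq:B} again,
\[
\mathcal E_0\ge\|z_1\|^2\ge\|z_{N-1}\|^2+\sum_{k=1}^{N-2}\|d_k\|^2
\ge(N+2)\|d_N\|^2\ge(N+2)\mathcal R_N.\qedhere
\]
\end{proof}

The two-step estimate $\|z_{N-1}\|\ge2\|d_N\|$ is the first case of the sharp bound of \citet{GY19}
for the proximal point method.

\subsection{Convergence of the iterative averages}
\label{subsec:average}

The remaining rates are byproducts. For $k\ge1$ we have
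$\mathcal R_k\le\|d_k\|^2\le\mathcal E_k-\mathcal E_{k+1}$, and therefore
\begin{equation}
\label{eq:sum}
\sum_{k\ge1}\mathcal R_k\le\mathcal E_0.
\end{equation}
For a compatible initial point the sum may start at $k=0$. This gives the bounds on the mean and the
minimum of $\mathcal R_0,\dots,\mathcal R_N$ in \citep[Theorem~4.3]{LS24}.

Write $\bar x_N=\frac1{N+1}\sum_{k=1}^{N+1}x_k$, and similarly for other sequences. If $f$ is
$\mu$-strongly convex, Theorem~\ref{thm:mono} improves the right side of \eqref{eq:sign} to
$-\mu s\|x_{k+1}-x'_{k+1}\|^2$. The comparison with the saddle point then gives
\[
2\mu s\|x_{k+1}-x^\star\|^2\le\mathcal E_k-\|z_{k+1}\|^2\le\mathcal E_k-\mathcal E_{k+1}
\qquad(k\ge0).
\]
Summing and using the convexity of the squared norm, we reach the following statement, which needs no
smoothness.

\begin{theorem}
\label{thm:strong}
If $f$ is $\mu$-strongly convex with $\mu>0$, then for any initial point and all $N\ge0$,
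\[
\|\bar x_N-x^\star\|^2\le\frac1{N+1}\sum_{k=1}^{N+1}\|x_k-x^\star\|^2
\le\frac{\|G(y_0-y^\star)\|^2+s^2\|\lambda_0-\lambda^\star\|^2}{2\mu s(N+1)}.
\]
\end{theorem}

If $x_0$ is included in the average, the same sum gives the bound
$\big(\|x_0-x^\star\|^2+\mathcal E_0/(2\mu s)\big)/(N+2)$. Theorem~4.4 of \citet{LS24} has
$\|x_0-x^\star\|^2$ in place of $\|G(y_0-y^\star)\|^2$, and Section~\ref{sec:initial} shows that this
must be corrected.

Finally, we consider the Lagrangian $L(x,y;\lambda)=f(x)+g(y)+\langle\lambda,Fx+Gy-h\rangle$. Replace
the primed iterates in \eqref{eq:uvz} by any fixed $(x,y;\lambda)$ with $f(x)+g(y)<\infty$, and put
$\nu_{k+1}=\lambda_{k+1}-G(y_{k+1}-y_k)/s$. Then $-F^\top\nu_{k+1}\in\partial f(x_{k+1})$, and
\[
z_{k+1}-u_k=s(\nu_{k+1}-\lambda),\qquad z_{k+1}-v_k=Fx_{k+1}+Gy-h.
\]
The subgradient inequalities at $x_{k+1}$ and $y_{k+1}$, followed by \eqref{eq:identity}, yield
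\begin{align*}
2s\big(L(x_{k+1},y_{k+1};\lambda)-L(x,y;\nu_{k+1})\big)
&\le-2\langle z_{k+1}-u_k,\ z_{k+1}-v_k\rangle+2\langle u_{k+1},v_{k+1}\rangle\\
&\le\|u_k\|^2+\|v_k\|^2-\|u_{k+1}\|^2-\|v_{k+1}\|^2.
\end{align*}
Summation and convexity now give the ergodic rate of \citet{HY12}.

\begin{theorem}
\label{thm:gap}
For any initial point, any such $(x,y;\lambda)$ and all $N\ge0$,
\[
L(\bar x_N,\bar y_N;\lambda)-L(x,y;\bar\nu_N)
\le\frac{\|G(y_0-y)\|^2+s^2\|\lambda_0-\lambda\|^2}{2s(N+1)}.
\]
\end{theorem}

The case $\lambda=0$ is \citep[Theorem~4.2]{LS24}, once the sign of the multiplier term and the range
of averaging are made to agree with Lemma~4.1 of that paper.

\section{Dependence on the initial point}
\label{sec:initial}

This section shows that the restrictions and corrections above are necessary. Both examples are
scalar, with $F=G=s=1$ and $h=0$, and in both the only saddle point is $(0,0;0)$.

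Take $f=0$ and $g(y)=|y|$. From the incompatible start $(y_0,\lambda_0)=(1,0)$, the algorithm produces
\[
(x_1,y_1;\lambda_1)=(-1,0;-1),\qquad(x_2,y_2;\lambda_2)=(1,0;0).
\]
Thus $\mathcal E_0=1$, $\mathcal R_0=2$ and $\mathcal R_1=1$. The bound \eqref{eq:rate} fails at $N=0$
and $N=1$, the only cases that Theorem~\ref{thm:main} leaves out. The example also shows that
\eqref{eq:sum} cannot in general include $k=0$. In \citep{LS24}, compatibility enters at the end of
the proof of Lemma~4.1, where
$\langle y_{k+1}-y_k,G^\top(\lambda_{k+1}-\lambda_k)\rangle\le0$ is used for $k=0$.

Next take $f(x)=x^2/2$ and $g=0$, with the compatible start $(x_0,y_0;\lambda_0)=(0,1;0)$. Then
$x_k=-2^{-k}$ for $k\ge1$, although $\|x_0-x^\star\|^2+s^2\|\lambda_0-\lambda^\star\|^2=0$. Hence the
numerator in Theorem~\ref{thm:strong} has to involve $y_0$.

\section{A general form of ADMM}
\label{sec:general}

The general form studied in \citep{HY12,HY15,LS24} takes $r>\|F^\top F\|$ and replaces \eqref{eq:x}
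with
\begin{equation}
\label{eq:general}
x_{k+1}\in\argmin_x\Big\{f(x)+\frac1{2s}\|Fx+Gy_k-h+s\lambda_k\|^2+\frac1{2s}\|S(x-x_k)\|^2\Big\},
\end{equation}
where $S=(rI-F^\top F)^{1/2}$. We absorb the new term by appending a block of coordinates, a device
used, for example, by \citet{OV20}. For two trajectories of this algorithm, replace \eqref{eq:uvz}
with
\[
u_k=\begin{pmatrix}-G(y_k-y'_k)\\S(x_k-x'_k)\end{pmatrix},\qquad
v_k=\begin{pmatrix}s(\lambda_k-\lambda'_k)\\0\end{pmatrix},\qquad z_k=u_k+v_k.
\]
The quadratic part of \eqref{eq:general} is $\frac1{2s}\|Mx+c_k\|^2$, where
\[
M=\begin{pmatrix}F\\S\end{pmatrix},\qquad
c_k=\begin{pmatrix}Gy_k-h+s\lambda_k\\-Sx_k\end{pmatrix}.
\]
As before, $M(x_{k+1}-x'_{k+1})=z_{k+1}-v_k$, and the two values of $Mx_{k+1}+c_k$ differ by
$z_{k+1}-u_k$. So \eqref{eq:sign} holds, and $\langle u_k,v_k\rangle$ is unchanged. This proves
Lemma~\ref{lem:main} for the general form. The saddle point and the shift are still trajectories.
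Hence Theorem~\ref{thm:main} and \eqref{eq:sum} hold with $\mathcal E_k+\|S(x_k-x^\star)\|^2$ and
$\mathcal R_k+\|S(x_{k+1}-x_k)\|^2$ in place of $\mathcal E_k$ and $\mathcal R_k$. Since
$(r-\|F^\top F\|)\|x\|^2\le\|Sx\|^2\le r\|x\|^2$, we obtain the following result.

\begin{theorem}
\label{thm:general}
The iteration \eqref{eq:general}, \eqref{eq:y}, \eqref{eq:lambda} satisfies
\[
\big(r-\|F^\top F\|\big)\|x_{N+1}-x_N\|^2+\mathcal R_N
\le\frac{r\|x_0-x^\star\|^2+\mathcal E_0}{N+1}
\]
for all $N\ge2$ from any initial point, and for all $N\ge0$ from a compatible one.
\end{theorem}

In these ranges, this contains the bound on $\|x_{N+1}-x_N\|^2$ in \citep[Theorem~6.2]{LS24}. That
theorem also bounds $\mathcal R_N$ without the term in $x_0$, but the term is needed. In the second
problem of Section~\ref{sec:initial}, take $r=2$ and $(x_0,y_0;\lambda_0)=(1,0;0)$. Then
$\mathcal E_0=0$, while $y_k=-\frac13(\frac23)^{k-1}$ for $k\ge1$, so every $\mathcal R_N$ is positive.

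\section{Conclusion and discussion}
\label{sec:conclusion}

We have derived the last-iterate rate of \texttt{ADMM} from a single inequality between two
trajectories. Its proof uses the convexity of each function once, together with the expansion
\eqref{eq:identity}. Both $\mathcal E_k$ and $\mathcal R_k$ occur as its middle term, so no
reformulation and no second calculation are needed. The initial point affects only its right half at
$k=0$, which is why arbitrary starts are easy to treat.

The order $1/N$ cannot be improved uniformly over problems, as the last-iterate example of
\citet{CSYZZ26} shows, although each fixed trajectory has $\mathcal R_N=o(1/N)$ \citep{DLPY17}. We
have not optimized the constant. For the proximal point method, the best constant was found by
\citet{GY19}, and \citet{YSNYM26} give a Lyapunov proof of it. It would be interesting to know
whether an equally short comparison exists when the multiplier update uses a different step size,
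since the relation $F(x_{k+1}-x'_{k+1})=z_{k+1}-v_k$ then fails.

\end{document}
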